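# Robust Curve Fitting Without Linear Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the robust curve fitting theorems of Guruswami and Zuckerman (FOCS 2016). An unknown trigonometric or algebraic polynomial $p$, of degree at most $d$ and with $\|p\|_\infty\leqslant1$, is evaluated at $N$ points. Each evaluation is independently an arbitrary outlier with probability at most $\rho$, and is otherwise correct to within a known $\delta\in(0,1/2]$. For every fixed $\rho<1/2$, we recover $p$ to $\ell_\infty$ error $O(\delta)$, with high probability and in time polynomial in $N$ and $\log(1/\delta)$. It is enough to have**

1) **$O(d\log d)$ points that are uniformly random or roughly equally spaced on the circle, or Chebyshev distributed on $[-1,1]$, or**
2) **$O(d^2\log d)$ points that are uniformly random or roughly equally spaced on $[-1,1]$.**

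**Bounds of this strength are due to Kane, Karmalkar and Price (FOCS 2017), who solve a sequence of linear programs built from local medians of residuals. We use only the largest of these medians, and take one perceptron step. The analysis consists of one application of Bernstein's inequality and the expansion of a square, followed by a tail bound for the outliers.**

***Index Terms*—Polynomial regression; Outliers; Perceptron.**

## I. Introduction

Robust curve fitting asks for a low-degree curve that explains a set of measurements, most of them slightly wrong and some of them arbitrarily wrong. It is a real-valued analogue of decoding Reed-Solomon codes. Arora and Khot [AK03] posed the following version for algebraic polynomials on $\mathcal D=[-1,1]$. Guruswami and Zuckerman [GZ16] extended it to trigonometric polynomials on the unit circle $\mathcal D=\mathbb T$. The hidden polynomial $p$ has degree at most $d$ and satisfies $\|p\|_\infty\leqslant1$.

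**Input:** The parameters $d,\delta$ and $N$ pairs $(a_i,y_i)\in\mathcal D\times[-1,1]$, with $|y_i-p(a_i)|\leqslant\delta$ unless $a_i$ is an outlier.

**Output:** A polynomial $q$ of degree at most $d$ that is uniformly close to $p$.

The points $a_i$ are placed first. Each is then made an outlier independently, with probability at most $\rho$. Finally, an adversary chooses the $y_i$ subject to the promise.

Arora and Khot handled $\rho=0$ with a linear program, and showed that recovery is impossible for $\rho\geqslant1/2$. The main result of [GZ16] is that error $O(\delta^{0.99})$ can be achieved in polynomial time, with high probability, if

1) $\rho\leqslant c_1/\log d$ and $\delta\geqslant(\log d)^{-c}$, or
2) $\rho\leqslant c_1\log\log d/\log^2d$ and $\delta\geqslant d^{-c}$.

Here $c$ is any constant, $c_1$ depends on $c$, $d$ is large, and $N$ is $\tilde\Omega(d)$ or $\tilde\Omega(d^2)$ according to how the points are placed. Their proof builds an approximate error-locator polynomial from Jackson's theorem, counts long runs of accurate points, and solves two linear programs.

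We prove the following statements, which contain that result in all of its cases.

**Theorem 1.** *(Informal, for $\mathbb T$) Fix $\rho<1/2$ and let $0<\delta\leqslant1/2$. In the model above, $O(d\log d)$ roughly equally spaced or uniformly random points suffice to find, with high probability, a trigonometric polynomial $q$ of degree at most $d$ with $\|p-q\|_\infty\leqslant7\delta$. The algorithm uses $O(Nd^2\log(1/\delta))$ operations.*

**Theorem 2.** *(Informal, for $[-1,1]$) The same holds for algebraic polynomials, given $O(d\log d)$ points from the Chebyshev distribution, or $O(d^2\log d)$ roughly equally spaced or uniformly random points.*

Our contribution is the proof. Kane, Karmalkar and Price [KKP17] already obtained, on the interval, error $(2+\epsilon)\delta$ for every $\rho<1/2$, with no bound on $\|p\|_\infty$. When $\|p\|_\infty\leqslant1$, their initial $\ell_1$ regression can be skipped, as they remark and as is done in [ABB+24]. What remains is the simplest earlier proof we know. Once the domain is cut into cells in which outliers form a minority, it has three parts:

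1) By Bernstein's inequality, the median of the residuals $y_i-q(a_i)$ in a cell estimates $p-q$ on that cell.
2) A linear program fits a polynomial to all the medians. Its optimality, a second use of Bernstein's inequality and a bound on its norm show that this polynomial is uniformly close to $p-q$.
3) The fit is added to $q$, the process is repeated, and the resulting recurrence for the error is solved.

We keep the first part and replace the other two by the one-line computation (4) below. The observation is that there is no need to fit the medians. The largest of them reveals the sign and rough size of $p-q$ at one point, and this is all that the perceptron algorithm requires. The outlier-free fitting problem, which both earlier proofs solve and analyze as a subroutine, never arises. Nor do we need the theorem that linear programs can be solved in polynomial time. We use more rounds than [KKP17], but a round only takes medians and adds an explicit vector.

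*Sources of the Ideas:* Cleaning the data on short intervals was suggested by Daltrophe et al. [DDL12]; see the discussion of medians in [GZ16]. The majority assumption, the median estimate (3) and the substance of Lemma II.4 come from [KKP17], and we reprove what we need. The update and its potential function are those of the relaxation method [Agm54], [MS54] and the perceptron [Nov62]. Updates at one point at a time are also classical in irregular sampling [FCM+92]. Haddock et al. [HNRS20] steer such updates by quantiles of residuals to solve corrupted random linear systems, and robust separating hyperplanes drive the regression algorithms of [CKMY20], [DPT21]. We have not seen these methods applied to uniform curve fitting with outliers.

## II. Recovering a Fourier polynomial

We identify $\mathbb T$ with $[0,2\pi)$ and assume $d\geqslant2$ and $0<\delta\leqslant1/2$. A point that is not an outlier is *accurate*. An *$\epsilon$-cover* is a set that meets every closed arc (or subinterval) of length $\epsilon$.

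### A. Classical tools

**Proposition II.1** (Bernstein's inequality)**.** *Every real trigonometric polynomial $r$ of degree at most $d$ satisfies $\|r'\|_\infty\leqslant d\|r\|_\infty$.*

This is a textbook fact [Che82], and the appendix recalls its short proof. Next, put

$$\phi(\theta)=(1,\cos\theta,\sin\theta,\ldots,\cos d\theta,\sin d\theta).$$

The trigonometric polynomials of degree at most $d$ are the functions $r=\langle u,\phi\rangle$ with $u\in\mathbb R^{2d+1}$. Writing $|\cdot|$ for Euclidean length, we have

$$|\phi(\theta)|^2\leqslant d+1\qquad\text{and}\qquad|u|^2\leqslant2\|r\|_\infty^2.\tag{1}$$

The second inequality holds because, by orthogonality, the average of $r^2$ over $\mathbb T$ is at least $|u|^2/2$.

### B. The idea

Given a guess $q$, we look for the place where the data disagree with it most, and move $q$ toward the data there. Disagreement is measured by the median residual on a short arc. This estimates $p-q$ up to $\delta$ plus a small fraction of $\|p-q\|_\infty$, so a typical median may even have the wrong sign. But until $q$ is within $O(\delta)$ of $p$, the largest median is comparable to $\|p-q\|_\infty$, so its sign is right. Knowing the sign of $p-q$ at a point $\alpha$ tells us which of the directions $\pm\phi(\alpha)$ brings the coefficients of $q$ closer to those of $p$.

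### C. Assumption on the outliers

Partition $\mathbb T$ into arcs, called *cells*, with lengths between $1/(8d)$ and $1/(4d)$. For example, $26d$ equal arcs will do. Our only assumption is that

$$\text{every cell contains more accurate points than outliers.}\tag{2}$$

We verify it for random outliers in Section II-F.

### D. Perceptron based algorithm

**Largest Median Algorithm:**

INPUT: $d$, $\delta$, and $N$ pairs $(a_i,y_i)$ satisfying (2).

OUTPUT: A trigonometric polynomial $q$ of degree at most $d$ with $\|p-q\|_\infty\leqslant7\delta$.

1) Set $w=0$.
2) Let $q=\langle w,\phi\rangle$. For each cell $I$, compute a median $\mu_I$ of the residuals $y_i-q(a_i)$ with $a_i\in I$. Let $\mu$ be a median of largest absolute value, and let $\alpha$ be the midpoint of its cell.
3) If $|\mu|\leqslant4\delta$, output $q$. Otherwise add $\dfrac{\mu}{3(d+1)}\,\phi(\alpha)$ to $w$ and return to Step 2.

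### E. Analysis

**Lemma II.2.** *Assume (2). In every round, the error $r=p-q$ satisfies $\|r\|_\infty\leqslant\frac43(|\mu|+\delta)$. If $|\mu|>4\delta$, then also $\mu\,r(\alpha)\geqslant\mu^2/3$.*

*Proof.* Put $E=\delta+\|r\|_\infty/4$, and let $\theta$ lie in a cell $I$. For each accurate $a_i\in I$, Bernstein's inequality gives

$$|y_i-q(a_i)-r(\theta)|\leqslant|y_i-p(a_i)|+|r(a_i)-r(\theta)|\leqslant E.$$

So more than half of the residuals in $I$ are within $E$ of $r(\theta)$, and hence

$$|\mu_I-r(\theta)|\leqslant E.\tag{3}$$

Taking $\theta$ to maximize $|r|$ gives $\|r\|_\infty\leqslant|\mu|+E$, which rearranges to the first claim. That claim in turn gives $E\leqslant(|\mu|+4\delta)/3$. If $|\mu|>4\delta$, then (3) at $\theta=\alpha$ yields $|\mu-r(\alpha)|\leqslant2|\mu|/3$, and the second claim follows. ☐

**Lemma II.3.** *Assume (2). The algorithm halts after $O(d\log(1/\delta))$ rounds, and its output satisfies $\|p-q\|_\infty\leqslant7\delta$.*

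*Proof.* When the algorithm halts, Lemma II.2 gives $\|p-q\|_\infty\leqslant\frac43\cdot5\delta<7\delta$.

To count the rounds, write $r=p-q=\langle u,\phi\rangle$. Initially $|u|^2\leqslant2$ by (1). In a round that makes an update, put $s=\mu/3$. Then $|s|>\delta$, and Lemma II.2 says that $s\langle u,\phi(\alpha)\rangle\geqslant s^2$. The new value of $|u|^2$ is therefore

$$\Big|u-\frac{s\,\phi(\alpha)}{d+1}\Big|^2\leqslant|u|^2-\frac{2s^2}{d+1}+\frac{s^2}{d+1}=|u|^2-\frac{s^2}{d+1}.\tag{4}$$

So there are at most $2(d+1)/\delta^2$ updates. This is already polynomial in the range $\delta\geqslant d^{-c}$ of [GZ16].

For the sharper count, note that in such a round $\|r\|_\infty\leqslant\frac53|\mu|=5|s|$, so $|u|^2\leqslant50s^2$ by (1). By (4), each update thus multiplies $|u|^2$ by at most $1-\frac1{50(d+1)}$. After $O(d\log(1/\delta))$ updates we have $|u|^2\leqslant\delta^2$, and (4) then allows at most $d+1$ more. ☐

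### F. Random outliers

**Lemma II.4.** *For every $\rho<1/2$ there is a constant $C_\rho$ with the following property. Suppose that $N\geqslant2$ points are fixed or drawn independently, and that the expected number in each cell is at least $C_\rho\ln N$. If each point is then made an outlier independently with probability at most $\rho$, then (2) holds with probability at least $1-1/N$.*

*Proof.* Put $\lambda=\exp(-2(1/2-\rho)^2)$ and $C_\rho=2/(1-\lambda)$. Hoeffding's inequality [Hoe63] says that among $n$ independent events of probability at most $\rho$, at least half occur with probability at most $\lambda^n$. (This is trivial for $n=0$.) Let $n$ be the number of points in a cell $I$. Then $I$ violates (2) with probability at most

$$\mathbb E\,\lambda^n=\prod_i\big(1-(1-\lambda)\Pr[a_i\in I]\big)\leqslant e^{-(1-\lambda)\mathbb En}\leqslant N^{-2}.$$

Each cell has $\mathbb En\geqslant1$, so there are at most $N$ cells, and a union bound finishes the proof. ☐

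In the theorems, an *operation* is an arithmetic operation, a comparison, or the evaluation of a trigonometric function or its inverse. To bound the running time even when (2) fails, we output $0$ if a cell is empty or the round bound of Lemma II.3 is exceeded.

**Theorem 1.** *For all $\rho<1/2$ and $K>0$ there is a constant $C$ such that the following holds. Let $d\geqslant2$, $0<\delta\leqslant1/2$ and $N\geqslant Cd\ln d$. Let $p$ be a trigonometric polynomial of degree at most $d$ with $\|p\|_\infty\leqslant1$. Suppose that the $a_i$ form a $K/N$-cover of $\mathbb T$, or are independent and uniform on $\mathbb T$, and that each is independently an outlier with probability at most $\rho$. Then the algorithm uses $O(Nd^2\log(1/\delta))$ operations and, with probability at least $1-1/N$, outputs a trigonometric polynomial $q$ of degree at most $d$ with $\|p-q\|_\infty\leqslant7\delta$.*

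*Proof.* A cell contains at least $N/(8Kd)-2$ points of the cover, or at least $N/(16\pi d)$ random points in expectation. For large $C$, both quantities exceed $C_\rho\ln N$. Now apply Lemmas II.4 and II.3, and note that a round takes $O(Nd)$ operations. ☐

This implies Theorem 1 of [GZ16], with our algorithm in place of theirs. Their roughly equally spaced points form an $8\pi/N$-cover, and both of their regimes have $\rho\leqslant1/4$ for large $d$. They assume at least $Cd\frac{\log^2d}{\log\log d}\log(1/\delta)$ points, which meets our requirement when $\delta\leqslant1/2$, and then $7\delta\leqslant7\delta^{0.99}$. When $\delta>1/2$, the zero polynomial already has error at most $2\delta^{0.99}$.

*Remark (finite precision).* Exact real arithmetic is not needed. The slack in the cell lengths lets us take endpoints that are rational in the input coordinate. Computing the residuals to within $\delta$ amounts to perturbing the $y_i$ for that round. Since Lemma II.2 concerns a single round, this is absorbed by running with $2\delta$ in place of $\delta$. An error of length $\eta=\delta^2/(8(d+1))$ in an update raises $|u|^2$ by at most $2\sqrt2\,\eta+\eta^2\leqslant4\eta$, which is at most half the decrease in (4). So a working precision of $O(\log(d/\delta))$ bits gives error $14\delta$ in polynomial time.

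## III. Recovering a polynomial over $[-1,1]$

As in [GZ16], we substitute $x=\cos\theta$. The Chebyshev polynomial $T_k$ has degree $k$ and satisfies $T_k(\cos\theta)=\cos k\theta$. The *Chebyshev distribution* is the law of $\cos\theta$ for $\theta$ uniform in $[0,\pi]$.

**Largest Median Algorithm over $[-1,1]$:**

INPUT: $d$, $\delta$, and $N$ pairs $(x_i,y_i)$.

OUTPUT: An algebraic polynomial $f$ of degree at most $d$.

1) Put $a_i=\arccos x_i$, and partition $[0,\pi]$ into cells with lengths between $1/(8d)$ and $1/(4d)$.
2) Run the algorithm of Section II-D with these cells and with $\phi(\theta)=(1,\cos\theta,\ldots,\cos d\theta)$, obtaining $q(\theta)=\sum_{k=0}^dw_k\cos k\theta$.
3) Output $f=\sum_{k=0}^dw_kT_k$.

**Theorem 2.** *For all $\rho<1/2$ and $K>0$ there is a constant $C$ such that the following holds. Let $d\geqslant2$ and $0<\delta\leqslant1/2$, and let $p$ be an algebraic polynomial of degree at most $d$ with $|p|\leqslant1$ on $[-1,1]$. Suppose that each $x_i$ is independently an outlier with probability at most $\rho$, and that one of the following holds:*

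1) *The $x_i$ form a $K/N$-cover of $[-1,1]$, and $N\geqslant Cd^2\ln d$.*
2) *The $x_i$ are independent and uniform on $[-1,1]$, and $N\geqslant Cd^2\ln d$.*
3) *The $x_i$ are independent and Chebyshev distributed, and $N\geqslant Cd\ln d$.*

*Then the algorithm uses $O(Nd^2\log(1/\delta))$ operations and, with probability at least $1-1/N$, its output satisfies $|p-f|\leqslant7\delta$ on $[-1,1]$.*

*Proof.* Expanding $p$ in the basis $T_0,\ldots,T_d$ shows that $p(\cos\theta)$ is a cosine polynomial of degree at most $d$. Cosine polynomials are even, so they attain their sup norm on $[0,\pi]$. Both inequalities in (1) remain true without the sines. Lemmas II.2–II.4 therefore hold with the same proofs, and (2) implies $|p-f|\leqslant7\delta$ on $[-1,1]$.

It remains to count the points in a cell $[\beta,\beta+h]\subseteq[0,\pi]$, where $h\geqslant1/(8d)$. In case 3 their expected number is $Nh/\pi=\Omega(N/d)$. The image of the cell under the cosine has length

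$$2\sin(\beta+h/2)\sin(h/2)\geqslant2\sin^2(h/2)=\Omega(1/d^2),$$

so in cases 1 and 2 the expected number is $\Omega_K(N/d^2)$. In each case it exceeds $C_\rho\ln N$ when $C$ is large, and Lemma II.4 applies. ☐

Theorem 2 of [GZ16] assumes at least $Cd^2\frac{\log^4d}{(\log\log d)^2}\log^2(1/\delta)$ points in cases 1 and 2, and at least $Cd\frac{\log^2d}{\log\log d}\log(1/\delta)$ in case 3. It therefore follows in the same way as their Theorem 1.

## Appendix

For completeness, here is the classical zero-counting proof of Bernstein's inequality, usually attributed to M. Riesz and de la Vallée Poussin.

*Proof of Proposition II.1.* Suppose that $\|r'\|_\infty=dL$ with $L>\|r\|_\infty$. After a rotation and a change of sign, we may assume $r'(0)=dL$, and hence $r''(0)=0$. The function $g(\theta)=L\sin d\theta-r(\theta)$ alternates in sign at the $2d$ extrema of $\sin d\theta$. So it has at least $2d$ distinct zeros on $\mathbb T$, and by Rolle's theorem so does $g'$. Since $g'(0)=g''(0)=0$, the function $g'$ has at least $2d+1$ zeros counted with multiplicity. But $e^{id\theta}g'(\theta)$ is a polynomial of degree at most $2d$ in $e^{i\theta}$, so $g'$ vanishes identically. This contradicts the sign changes of $g$. ☐
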